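# Reconstructing Weights on Any Host Graph at the Coin Weighing Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a graph with $m$ edges is known and a subgraph of it is hidden. An additive query returns the number of hidden edges inside a chosen set of vertices. We ask whether the number of non-adaptive queries needed depends on the shape of the known graph. We show that asymptotically it does not, even in the leading constant. For every graph, and for every hypergraph of bounded rank,

$$(2+o(1))\frac{m}{\log_2 m}$$

queries are necessary and sufficient. This is the classical bound for $m$ coins of which any subset may be weighed. In particular, reconstructing an arbitrary graph on $n$ vertices takes $(1/2+o(1))n^2/\log_2 n$ non-adaptive queries.

More generally, for weights in $\{0,\dots,q-1\}$ the answer is $(1+o(1))\,m\log q/\log(q\sqrt m)$, uniformly in $q$. The algorithm is deterministic, runs in polynomial time, and allows a separate bound on each edge. The result fails for hypergraphs of logarithmic rank.

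## 1 Introduction

Let $H=(V,E)$ be a known hypergraph, called the *host*, with $m$ distinct edges. Its *rank* is the largest size of an edge. Every edge $e$ has a known bound $q_e\ge2$ and a hidden weight $w(e)\in\{0,\dots,q_e-1\}$. We wish to find all the weights from additive queries

$$Q(S)=\sum_{e\in E,\ e\subseteq S}w(e),$$

where $S\subseteq V$. We consider deterministic non-adaptive algorithms. They choose all queries from $H$ and the bounds alone, and must succeed for every $w$.

If $H$ is a matching, then any set of edges can be weighed, and we have the coin weighing problem. For $q_e=2$, Erdős and Rényi [8] proved that $(2-o(1))m/\log m$ weighings are needed. Lindström [13, 14] and Cantor and Mills [4] gave constructions that attain this bound. Bshouty [2] treated coins with individual bounds, and Jiang and Polyanskii [12] extended Lindström's construction to the metric dimension of Cartesian powers.

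Other hosts offer far fewer queries. Only $2^{O(\sqrt m)}$ of the $2^m$ edge sets of a complete graph can be weighed. Grebinski and Kucherov [11] showed that $O(n^2/\log n)$ queries nevertheless suffice for $K_n$. Mazzawi [15, Theorem 3.1] proved that every host graph can be handled in polynomial time with

$$O\left(\min\left\{m,\ \frac{m\log\bar q}{\log m}\right\}\right)$$

queries, where $\bar q$ is the average bound. He used this to reconstruct sparse graphs whose edges are unknown. For that problem and its hypergraph version see also [6, 3, 5, 9].

These results leave the leading constant open. Mazzawi's algorithm applies coin weighing to stars and to induced matchings of unknown edges. The stars of $K_n$ have only $O(\sqrt m)$ edges, which already loses a factor of two, and simulating bilinear queries loses a further constant. It is natural to ask whether some loss is inherent, so that the constant depends on the host. In the related model of matrix-vector queries the shape does matter: Musco and Ramesh [16] show that the complexity is governed by the degeneracy of the host.

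In this paper we show that there is no loss. Define

$$\Phi=\sum_{e\in E}\frac{\log q_e}{\log(q_e\sqrt m)}.$$

For a host of bounded rank whose bounds are powers of one integer, we give a polynomial time algorithm with $(1+o(1))\Phi$ queries. An entropy bound shows that this is optimal, including the constant, whenever the bounds are within a factor $m^{o(1)}$ of each other. For completely arbitrary bounds, the query complexity lies between $(1/2-o(1))\Phi$ and $(1.3+o(1))\Phi$. To our knowledge, the leading constant was not known even for complete graphs with $(0,1)$-weights.

As in [15], we repeatedly reconstruct a part of the host and subtract it. Our parts, however, have $m^{1-o(1)}$ edges. We find one by merging vertices until a large portion of the host becomes a dense $r$-dimensional array, where $r$ is the rank. We then use Lindström's construction along all $r$ directions at once, in such a way that the savings add up.

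Section 2 contains notation and two algebraic tools. Section 3 reconstructs one part of the host, and Section 4 gives the main algorithm. Section 5 proves the lower bounds, and Section 6 lists open problems.

## 2 Preliminaries

**2.1 Notation.** Logarithms are to base 2 unless indicated, and $[n]=\{1,\dots,n\}$. The empty set is allowed as an edge. The rank bound $r$ is fixed and $m$ is large. All implied constants, and the rate of every $o(1)$ in the upper bounds, depend only on $r$. Polynomial time means polynomial in $|V|$, $m$ and $\max_e\log q_e$. Put

$$\lambda=\lceil\log m\rceil,\qquad K=\lceil(\log\lambda)^{1/3}\rceil,\qquad P=\lambda^3,\qquad Z=2^{\lceil\sqrt\lambda\rceil}.$$

Thus $Z=m^{o(1)}$, and $Z$ exceeds every fixed power of $\lambda$. An integer is *known up to $R$* if we know an interval of $R$ consecutive integers that contains it.

Several proofs choose independent uniform labels from sets of polynomial size. They then bound the expectation of a linear combination of polynomially many indicators, each depending on at most $2r$ labels. The method of conditional expectations [1] finds, in polynomial time, labels that do at least as well as the expectation. We use this without further comment.

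**2.2 Compressing Vectors and Arrays.** We first allow measurements with bounded integer coefficients.

**LEMMA 2.1.** *Let $R\ge2^{\sqrt\lambda}$ and $1\le\Gamma\le m$ be integers. One can construct an integer matrix $C$ with $P$ columns, entries of absolute value at most $\Gamma$, and at most*

$$(1+o(1))\,P\,\frac{\log R}{\log(R\Gamma)}$$

*rows, such that any $z\in\mathbb Z^P$ whose entries are known up to $R$ can be computed from $Cz$. Both tasks take time polynomial in $m$ and $\log R$.*

*Proof.* By translation assume $0\le z_j<R$. If $\log R>\lambda^2$, take the identity matrix. Otherwise let

$$\tau=\lceil\lambda^{1/4}\rceil,\quad t=2^\tau,\quad a=\left\lceil\frac{\log R}{\tau}\right\rceil,\quad b=\max\left\{0,\left\lfloor\frac{\log\Gamma-a}{\tau+1}\right\rfloor\right\}.$$

Then $a(\tau+1)=(1+o(1))\log R$ and $(a+b)(\tau+1)\ge\log(R\Gamma)-\tau-1$. Also $a+b=o(P)$. Cutting $z$ into blocks, and padding the last one with zeros, it suffices to recover $a+b$ entries from $a$ measurements. Use the matrix

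$$c_{ij}=\binom ji\binom{a+b-1-j}{a-1-i}t^{j-i},\qquad 0\le i<a,\quad 0\le j<a+b.$$

The entry $c_{ij}$ is non-zero exactly when $i\le j\le i+b$. Hence the entries are integers and the rows are independent. For $b=0$ the matrix is the identity. For $b>0$ its entries are at most $2^{a+b}t^b\le\Gamma$.

Each row has the form $(t^jg(j))_j$ for a polynomial $g$ of degree less than $a$. The $a$ rows therefore span all vectors of this form. So the measurements determine the first $a$ Taylor coefficients at $t$ of $z(X)=\sum_jz_jX^j$, and hence its remainder modulo $(X-t)^a$.

The divisor is monic, so the constant term of the remainder is congruent to $z_0$ modulo $t^a\ge R$. This gives $z_0$. Since $X$ is invertible modulo $(X-t)^a$ over $\mathbb Q$, we can compute the remainder of $(z(X)-z_0)/X$ and repeat. ■

**LEMMA 2.2.** *Let $R\ge2^{\sqrt\lambda}$ and $1\le\Gamma_1,\dots,\Gamma_r\le m$ be integers. One can construct integer matrices $C_1,\dots,C_r$ with $P$ columns each, the entries of $C_i$ bounded in absolute value by $\Gamma_i$, such that $C=C_1\otimes\dots\otimes C_r$ has at most*

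$$(1+o(1))\,P^r\,\frac{\log R}{\log(R\Gamma_1\cdots\Gamma_r)}$$

*rows. Any array $z\in\mathbb Z^{[P]^r}$ whose entries are known up to $R$ can be computed from $Cz$ in polynomial time.*

*Proof.* Let $R_1=R$ and $R_{i+1}=P\Gamma_iR_i$. Take $C_i$ from Lemma 2.1 with parameters $R_i,\Gamma_i$. After $C_1,\dots,C_{i-1}$ have been applied along the first $i-1$ directions, every entry is known up to $R_i$. We can therefore undo $C_r,\dots,C_1$ in turn. Since $\log R_{i+1}=(1+o(1))\log(R_i\Gamma_i)$, the product of the row counts telescopes. ■

**2.3 Algebraic View of the Queries.** Let the host have rank at most $r$. A *grid* consists of disjoint sets $V_1,\dots,V_r\subseteq V$ and a partition $U_i$ of each $V_i$ into *classes*. An edge is *transversal* if it meets every $V_i$. It then consists of one vertex from each, and we write it as an $r$-tuple.

A *cell* is a tuple $c=(c_1,\dots,c_r)\in U_1\times\dots\times U_r$ such that $c_1\times\dots\times c_r$ contains a transversal edge. Its *value* $W_c$ is the total weight of those edges. By inclusion-exclusion,

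$$W_c=\sum_{I\subseteq[r]}(-1)^{r-|I|}\,Q\Big(\bigcup_{i\in I}c_i\Big),\qquad w(e)=\sum_{S\subseteq e}(-1)^{|e\setminus S|}Q(S).$$

So a cell or an edge can be *asked directly* with at most $2^r$ queries.

The next lemma is a product form of Lindström's Möbius function construction [14].

**LEMMA 2.3.** *Give every class $u\in U_i$ a non-empty address $\alpha(u)\subseteq[k_i]$ and an integer $\gamma(u)$ with $|\gamma(u)|\le2^{|\alpha(u)|-1}$. Write $\alpha(c)=(\alpha(c_1),\dots,\alpha(c_r))$. There are $2^{k_1+\dots+k_r}$ queries with the following property. For every tuple $\alpha$ of non-empty addresses, the sum*

$$\sum_{c:\ \alpha(c)=\alpha}W_c\prod_{i=1}^r\gamma(c_i)$$

*is an explicit linear combination of the answers and of the values of the cells $c$ with $\alpha(c)\ne\alpha$ and $\alpha(c_i)\supseteq\alpha_i$ for all $i$.*

*Proof.* For a function $f$ on $\{0,1\}^k$, the coefficient of $x_1\cdots x_k$ in its multilinear expansion is $\sum_x(-1)^{k-|x|}f(x)$. This sum has $2^{k-1}$ terms of each sign. Hence there is a $(0,1)$-valued function $f_u$ on $\{0,1\}^{k_i}$, depending only on the variables in $\alpha(u)$, in which the product of these variables has coefficient $\gamma(u)$.

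For every $x=(x^{(1)},\dots,x^{(r)})\in\prod_i\{0,1\}^{k_i}$, query the union over all $i$ of the classes $u\in U_i$ with $f_u(x^{(i)})=1$. As a function of $x$, the answer is

$$\sum_cW_c\prod_if_{c_i}(x^{(i)})$$

plus the contributions of non-transversal edges. Each of these contributions is independent of some $x^{(i)}$. Now take the coefficient of the monomial indexed by $\alpha$. Non-transversal edges contribute nothing. A cell contributes only if $\alpha(c_i)\supseteq\alpha_i$ for all $i$, and it contributes $W_c\prod_i\gamma(c_i)$ if $\alpha(c)=\alpha$. ■

## 3 Partial Reconstruction

In this section $q_e=p^{\ell_e}$ for an integer $2\le p\le\lambda$, and $m$ is only an upper bound on the number of edges. Define

$$\theta(\ell)=\frac{\ell}{\ell+\frac12\log_pm},$$

and call $\theta(\ell_e)$ the *price* of $e$. The function $\theta$ is increasing and $\theta(\ell)/\ell$ is decreasing, so $\theta$ is subadditive. Also $\theta(\ell)\ge\ell/\lambda$ for $\ell\le\lambda/2$.

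**THEOREM 3.1.** *Suppose that the host has rank at most $r$ and at most $m$ edges. Suppose that at least $m/\lambda^2$ edges have size $r$, and that no vertex lies in more than $m/Z$ edges. Then a polynomial time non-adaptive algorithm selects a non-empty set $E'$ of edges, independently of $w$, and reconstructs their weights with at most*

$$(1+o(1))\sum_{e\in E'}\theta(\ell_e)$$

*queries.*

We prepare the proof with three lemmas. The first finds a dense grid. The second spreads its cells evenly among small buckets. The third packs the values in each bucket into large integers, to which Lemma 2.2 can be applied.

Let $T=\lambda^{r+5}$. A cell is *light* if it contains at most $T$ edges, and *heavy* otherwise. Let $F$ be the set of light cells, let $M=|F|$, and let $\Psi$ be the total price of the edges in light cells. Note that $\Psi\ge M/\lambda$.

**LEMMA 3.1.** *One can find in polynomial time a grid such that*

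1. *$M\ge m/\lambda^{r+3}$ and $\prod_i|U_i|\le mZ^{r+1}$;*
2. *every class is a coordinate of at most $2m/Z$ cells;*
3. *the edges that are alone in their cells have total price $(1-o(1))\Psi$.*

*Proof.* Partition $V$ into $V_1,\dots,V_r$ so that the set $E_0$ of transversal edges has size at least $r^{-r}m/\lambda^2$. A random partition achieves this in expectation.

For $e\in E_0$ and $0\le i\le r$, count the edges of $E_0$ that agree with $e$ in the first $i$ coordinates. Round this number down to a power of two, $d_i(e)$. Let $E_1$ consist of the edges with the most frequent sequence $d_0\ge\dots\ge d_r=1$. Then $|E_1|\ge|E_0|/(\lambda+1)^r$.

Put $n_i=2d_{i-1}/d_i$, so that $\prod_in_i\le2^rm$. Within $E_1$, a prefix of length $i-1$ has at most $n_i$ extensions of length $i$. Hence, for $e\in E_1$ and $I\subseteq[r]$, at most $\prod_{i\in I}n_i$ edges of $E_1$ differ from $e$ exactly on $I$.

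Split each $V_i$ at random into $n_i$ classes, omitting empty ones. Each of the edges just counted falls in the cell of $e$ with probability $\prod_{i\in I}1/n_i$. We can therefore choose the classes so that at most $2^r|E_1|$ ordered pairs of edges of $E_1$, equal pairs included, share a cell. By Cauchy–Schwarz there are at least $|E_1|/2^r\ge2m/\lambda^{r+3}$ cells. At most $m/T$ are heavy, so $M\ge m/\lambda^{r+3}$. Refining the partitions cannot decrease $M$ or $\Psi$.

By the degree assumption, each $V_i$ can be split greedily into at most $Z+1$ groups, each meeting at most $2m/Z$ edges of $E_0$. Refine $U_i$ by these groups. This gives property 2, which further refinement preserves.

Now perform the following step. Sum the price of $e$ over all ordered pairs $(e,e')$ of distinct edges in a common light cell. The sum is at most $T\Psi$. Colour the vertices at random with $T\lambda$ colours and refine all classes by colour. A pair stays together with probability at most $1/(T\lambda)$. So we can choose the colouring to make edges of total price at least $(1-1/\lambda)\Psi$ alone in their cells, where $\Psi$ is the value before the step.

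If the step increased $\Psi$ by a factor of at most $1+1/K$, property 3 holds and we stop. Otherwise we repeat it. Since $m/\lambda^{r+4}\le\Psi\le m$, there are $O(K\log\lambda)$ steps. Finally,

$$\prod_i|U_i|\le2^rm\,(Z+1)^r\,(T\lambda)^{O(K\log\lambda)}\le mZ^{r+1}.\qquad■$$

Fix this grid. We will reconstruct the values of all its cells.

*Lengths.* Give each $c\in F$ the length $\ell_c=\sum_e\ell_e$, summed over its edges. Then $0\le W_c<p^{\ell_c}$ and $\sum_c\theta(\ell_c)\le\Psi$. Replace each length above $\lambda^2$ by the largest length. Round each other length up to the nearest number of the form $\lfloor(1+1/K)^i\rfloor$. Since $\theta(\lambda^2)=1-o(1)$, we now have

$$\sum_{c\in F}\theta(\ell_c)\le(1+o(1))\Psi,\tag{3.1}$$

and there are at most $\log^2\lambda$ distinct lengths. Let $F_\ell$ be the set of cells of length $\ell$.

Among the numbers $\lceil\lambda^{2/3}\rceil K^{2i}$, $0\le i<K^2$, choose $G$ so that the cells with $G<\ell_c\le K^2G$ contribute at most a $1/K^2$ fraction of the sum in (3.1). Put $J=KG$. Both $G$ and $J$ are $\lambda^{2/3+o(1)}$.

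A light cell is *short* if $\ell_c\le G$, and *long* otherwise. Let $L_1>\dots>L_s$ be the distinct lengths of long cells, where possibly $s=0$, and let $L_{s+1}=G$.

*Addresses.* Put

$$k_i=\left\lceil\log\max\{\lambda,\ |U_i|/Z^{r+2}\}\right\rceil,$$

and renumber the directions so that $k_1$ is largest. Let $A_i$ be the family of subsets of $[k_i]$ of size at least $k_i/2-k_i^{2/3}+1$. By Chebyshev's inequality, $|A_i|=(1-o(1))2^{k_i}$. Let $N_1=JP|A_1|$, and let $N_i=P|A_i|$ for $i>1$.

For $c\in F$ and non-empty $I\subseteq[r]$, let $\deg_I(c)$ count the light cells that agree with $c$ on $I$. We claim that

$$\deg_I(c)\prod_{i\in I}N_i\le\lambda^{O(1)}\,m/Z.\tag{3.2}$$

Indeed, $N_i\le\lambda^{O(1)}\max\{1,|U_i|/Z^{r+2}\}$. If $|U_i|\le Z^{r+2}$ for all $i\in I$, the claim follows from property 2. Otherwise it follows from $\deg_I(c)\le\prod_{i\notin I}|U_i|$ and property 1.

Taking $I=[r]$ gives $\prod_iN_i=o(M/\lambda^6)$. So we can choose an integer $\kappa\ge0$ such that

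$$B=2^\kappa P^r\prod_i|A_i|\qquad\text{satisfies}\qquad\lambda^6\le M/B<2\lambda^6.$$

We also have $m\ge2^{k_1+\dots+k_r}\ge M/Z^{r(r+2)}=m^{1-o(1)}$. Define

$$\Gamma_1=\left\lfloor p^{-J}\,2^{k_1/2-k_1^{2/3}}\right\rfloor,\qquad\Gamma_i=\left\lfloor2^{k_i/2-k_i^{2/3}}\right\rfloor\quad(i>1).$$

Since $p^J=m^{o(1)}$ and $k_1$ is largest, we have $1\le\Gamma_i\le m$ and

$$\Gamma_1\cdots\Gamma_r=m^{1/2-o(1)}.\tag{3.3}$$

*Buckets.* Each class $u\in U_i$ will receive an address $\alpha(u)\in A_i$, a position $g(u)\in[P]$ and a vector $h(u)\in\mathbb F_2^\kappa$. Each $u\in U_1$ also receives a level $j(u)\in\{0,\dots,J-1\}$. The *level* of a cell $c$ is $j(c)=j(c_1)$, and its *bucket* is

$$\Big(\alpha(c),\ \big(g(c_1),\dots,g(c_r)\big),\ h(c_1)+\dots+h(c_r)\Big).$$

There are $B$ buckets. The last component is the usual hashing of Fourier characters into cosets; see [10]. To *discard* a light cell means to ask it directly. Buckets are understood to contain only light cells that have not been discarded. The sets $F$ and $F_\ell$ do not change.

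**LEMMA 3.2.** *One can choose the labels and discard $O(M/\lambda^3)$ cells so that the following hold in every bucket.*

1. *Its cells have distinct first coordinates.*
2. *For every length $\ell$ and level $j$, it has at most $|F_\ell|/(BJ)+\lambda^3$ cells of length $\ell$ and level $j$.*

*Proof.* Choose the labels at random, and call a pair (bucket, level) a *slot*. Two distinct cells that agree exactly on $I$ share a slot with probability $\prod_{i\in I}N_i/(BJ)$.

Call an ordered pair of distinct light cells *bad* if they share both a coordinate and a slot. By (3.2), and since $B\ge m/\lambda^{O(1)}$, the expected number of bad pairs is at most $M\lambda^{O(1)}/Z\le M/\lambda^3$.

For each length $\ell$ and each slot, consider the number of cells of $F_\ell$ in the slot minus $|F_\ell|/(BJ)$. Let $\Delta$ be the sum of the squares of these deviations. Then $\Delta$ is the number of ordered pairs of light cells with the same length and slot, minus $\sum_\ell|F_\ell|^2/(BJ)$. Pairs with no common coordinate share a slot with probability $1/(BJ)$, so $\mathbb E\Delta\le M+M/\lambda^3$.

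We can therefore choose labels for which $\Delta$ plus $\lambda^3$ times the number of bad pairs is at most $3M$. For every deviation $\delta>\lambda^3$, discard $\lfloor\delta\rfloor\le\delta^2/\lambda^3$ of the corresponding cells. Also discard the cells of all bad pairs. ■

Define

$$D_b=\left\lceil\frac{|F_{L_b}|}{B}\right\rceil+2\lambda^4\quad(b\le s),\qquad D_{s+1}=\left\lceil\frac1{BJ}\sum_{c\text{ short}}\ell_c\right\rceil+2\lambda^4.$$

Let $D=\sum_bD_b$, and divide $[D]$ into consecutive *bands* of sizes $D_1,\dots,D_{s+1}$. A short cell is *active at $j$* if $j(c)\le j<j(c)+\ell_c$.

By Lemma 3.2, a bucket has at most $D_b-\lambda^4$ cells of length $L_b$ for each $b\le s$. A short cell of length $\ell$ that is active at $j$ has one of at most $\ell$ levels. Since $G\log^2\lambda\le\lambda$, a bucket therefore has at most $D_{s+1}-\lambda^4$ short cells active at any given $j$. Both $D$ and the size of any bucket are at most $3\lambda^6$.

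**LEMMA 3.3.** *In polynomial time one can choose vectors $x_u\in\{0,\dots,p-1\}^D$ for $u\in U_1$, and discard $O(BD\log^3\lambda/G)$ further cells, with the following result. For each bucket $\beta$, put*

$$Y_\beta=\sum_{c\in\beta}p^{j(c)}\,W_c\,x_{c_1}\in\mathbb Z^D.$$

1. *The values of the cells in $\beta$ can be computed from $Y_\beta$.*
2. *Given the entries of $Y_\beta$ in the bands before band $b$, its entries in band $b$ are known up to $R_b=p^{L_b+J+2G}$.*

*Both computations take polynomial time.*

*Proof.* For each bucket, consider the following submatrices of the matrix with columns $x_{c_1}$, $c\in\beta$.

- For $0\le j<2J$: all rows, and the columns of the cells that are long or active at $j$.
- For $b\le s$: the rows in bands $1,\dots,b$, and the columns of the cells of lengths $L_1,\dots,L_b$. Call this matrix $X_b$.

Each has at least $\lambda^4$ more rows than columns. Choose the $x_u$ at random. By Lemma 3.2(1), the entries of each matrix are independent, and they are uniform modulo every prime $\pi$ dividing $p$. The expected number of non-zero kernel vectors over $\mathbb F_\pi$ is thus at most $2^{-\lambda^4}$. Summed over all matrices and primes, it is less than one.

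To make the choice deterministic, fix the entries one at a time, row by row. The conditional expectation can be computed by Gaussian elimination, as follows. A kernel vector must be annihilated by the finished rows. Each untouched row annihilates a given non-zero vector with probability $1/\pi$. So does the current row, unless the vector vanishes on all its unfixed entries, in which case the outcome is already determined. Thus we need only the sizes of three subspaces for each matrix and prime. We obtain vectors for which all the matrices have independent columns modulo every prime dividing $p$, and hence also over $\mathbb R$.

Next, for each bucket and each $b\le s$, do the following. While some column of $X_b$ is at distance less than $p^{-G}$ from the span of the others, discard its cell. This multiplies $\sqrt{\det(X_b^TX_b)}$ by more than $p^G$. That quantity always lies between $1$ and $(p\sqrt D)^D$, so $O(D\log\lambda/G)$ cells are discarded for each bucket and $b$. This gives the stated total. Later discards cannot decrease the distances.

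Write $\xi_c=p^{j(c)}W_c$. To prove (1), suppose that the base $p$ digits of all $\xi_c$ in positions below $j$ are known. Subtract their contribution from $Y_\beta$, divide by $p^j$ and reduce modulo $p$. The result is a linear system modulo $p$ for the digits in position $j$. Only long cells and cells active at $j$ can have a non-zero digit there, and for $j\ge2J$ only long cells can. These columns are independent modulo every prime dividing $p$. So the solution is unique, and it is found by lifting to prime powers and Chinese remaindering.

To prove (2), note that the cells of length at most $L_b$ contribute at most $\eta=3\lambda^6p^{L_b+J+1}$ to any entry of $Y_\beta$. For $b=1$ there are no other cells. For $b>1$, the earlier bands equal $X_{b-1}\xi$ with an error of at most $\eta$ per entry, where $\xi$ lists the $\xi_c$ of the longer cells.

Each row of the pseudoinverse of $X_{b-1}$ has norm equal to the reciprocal of the distance from the corresponding column to the span of the others. This is at most $p^G$. Hence we can estimate each entry of $\xi$ to within $p^G\sqrt D\,\eta$. This predicts every entry in band $b$ with error at most $\lambda^{O(1)}p^{L_b+J+G}<(R_b-1)/2$. ■

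**3.1 The algorithm.** For each band $b$, let $C^b_1,\dots,C^b_r$ be the matrices of Lemma 2.2 for $R_b,\Gamma_1,\dots,\Gamma_r$. The queries are listed in Figure 1.

> **Algorithm Partial Reconstruct**
>
> 1. Construct the grid, the labels and the vectors $x_u$. Let $E'$ be the set of edges that are alone in their cells.
> 2. Ask all heavy and discarded cells directly.
> 3. For every band $b$, index $y$ in that band, vector $\sigma\in\mathbb F_2^\kappa$, and choice of a row $\rho_i$ of each $C_i^b$, ask the queries of Lemma 2.3 with
> $$\gamma(u)=(-1)^{\sigma\cdot h(u)}\,C^b_i[\rho_i,g(u)]\cdot\begin{cases}p^{j(u)}x_u[y]&i=1,\\1&i>1,\end{cases}\qquad u\in U_i.$$

Figure 1: The queries that reconstruct one part of the host.

By the choice of the $\Gamma_i$, we have $|\gamma(u)|\le2^{k_i/2-k_i^{2/3}}\le2^{|\alpha(u)|-1}$, as Lemma 2.3 requires. No query depends on an answer.

To decode, go through the tuples $\alpha\in A_1\times\dots\times A_r$ in order of decreasing total size. When we reach $\alpha$, all cells with larger addresses are known. So Lemma 2.3 applies, and after subtracting the heavy and discarded cells we obtain

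$$\sum_{h\in\mathbb F_2^\kappa}(-1)^{\sigma\cdot h}\sum_{g\in[P]^r}Y_{(\alpha,g,h)}[y]\prod_{i=1}^rC^b_i[\rho_i,g_i]$$

for all $y,\sigma,\rho$. Inverting the Hadamard transform in $\sigma$ gives the inner sum for each $h$. That is, for all $h$ and $y$ we know the image of the array $\big(Y_{(\alpha,g,h)}[y]\big)_g$ under $C_1^b\otimes\dots\otimes C_r^b$.

Treat the bands in increasing order. By Lemma 3.3(2), the entries of this array are known up to $R_b$, so Lemma 2.2 recovers them. Lemma 3.3(1) then gives the values of all remaining cells with address $\alpha$. At the end every cell is known, and in particular so is every weight in $E'$.

**3.2 Complexity Analysis.** We now complete the proof of Theorem 3.1.

*Proof.* All steps take polynomial time. By Lemma 3.1(3), it remains to show that there are at most $(1+o(1))\Psi$ queries.

By Lemma 2.2 and (3.3), each index $y$ in band $b$ costs at most

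$$(1+o(1))\,2^{k_1+\dots+k_r}\,2^\kappa P^r\frac{\log R_b}{\log(R_b\sqrt m)}=(1+o(1))\,B\,\theta(L_b+J+2G)$$

queries. So step 3 costs at most $(1+o(1))\Lambda$, where

$$\Lambda=B\sum_bD_b\,\theta(L_b+J+2G)\le\sum_{c\text{ long}}\theta(\ell_c+2J)+\sum_{c\text{ short}}\frac{\ell_c}J\,\theta(J+3G)+O(B\lambda^4\log^2\lambda).$$

The last term is $O(M\log^2\lambda/\lambda^2)=o(\Psi)$. For the others we use the fact that $\theta(\ell)/\ell$ decreases.

- A short cell contributes at most $(1+3/K)\theta(\ell_c)$.
- A cell with $\ell_c>K^2G$ contributes at most $(1+2/K)\theta(\ell_c)$.
- A cell with $G<\ell_c\le K^2G$ contributes at most $(1+2K)\theta(\ell_c)$. By the choice of $G$, these cells contribute $O(\Psi/K)$ in total.

By (3.1), $\Lambda\le(1+o(1))\Psi$.

Each cell in step 2 costs at most $2^r$ queries. There are at most $m/T\le M/\lambda^2=o(\Psi)$ heavy cells, and Lemma 3.2 discards $o(\Psi)$ cells. Finally, $BDJ/\lambda\le BD\,\theta(J)\le\Lambda$. Hence Lemma 3.3 discards

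$$O\left(\frac{\Psi\,\lambda\log^3\lambda}{GJ}\right)=o(\Psi)$$

cells, because $GJ\ge\lambda^{4/3}$. ■

## 4 The Main Algorithm

We now remove the assumptions of Theorem 3.1 and reconstruct the whole host.

**THEOREM 4.1.** *Fix $r$. Let $H$ have $m$ edges and rank at most $r$, and let all $q_e$ be powers of an integer $p\ge2$. There is a deterministic polynomial time non-adaptive algorithm that reconstructs all the weights with at most*

$$(1+o(1))\sum_{e\in E}\frac{\log q_e}{\log(q_e\sqrt m)}$$

*additive queries. The $o(1)$ term is uniform in $H$, $p$ and the bounds.*

If $p>\lambda$, round every $q_e$ up to a power of two. This multiplies $\Phi$ by at most $1+1/\log\lambda$. We may therefore assume $p\le\lambda$, and then $\Phi$ is the total price of the edges.

We use induction on $r$. For $r=0$ there is at most one edge and nothing to prove. For $r\ge1$ the algorithm is given in Figure 2. The parameters $m,\lambda,Z$ stay fixed during a call, and each recursive call uses its own number of edges.

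> **Algorithm Reconstruct**
>
> 1. Set $V^*\leftarrow V$ and $E^*\leftarrow E$.
> 2. Repeat the following while one of the cases applies.
>    - If a vertex $v$ lies in more than $m/Z$ edges of $E^*$, let $E_v$ be the set of these edges. Remove $v$ from $V^*$ and $E_v$ from $E^*$. Set $V_v\leftarrow V^*$ and push $(v,V_v,E_v)$ on a stack.
>    - Otherwise, if $E^*$ has at least $m/\lambda^2$ edges of size $r$, apply Theorem 3.1 to $(V^*,E^*)$ and remove $E'$ from $E^*$.
> 3. Ask the edges of size $r$ in $E^*$ directly, and remove them.
> 4. If $|E^*|<m/\lambda^2$, ask its edges directly. Otherwise reconstruct $(V^*,E^*)$ recursively.
> 5. Pop each $(v,V_v,E_v)$ in turn, and recursively reconstruct $\big(V_v,\{e\setminus\{v\}:e\in E_v\}\big)$. Implement a query $S$ by $Q(S\cup\{v\})$.

Figure 2: Reconstructing all the weights.

During steps 2–4, every edge inside $V^*$ either belongs to $E^*$ or has been reconstructed. So one query to $H$, with the known weights subtracted, simulates one query to $(V^*,E^*)$. When $(v,V_v,E_v)$ is popped, every edge inside $V_v\cup\{v\}$ that is not in $E_v$ has been reconstructed. So the simulation in step 5 is valid as well. All recursive calls have rank at most $r-1$.

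Every choice depends only on the host and the bounds. The answers are needed only for decoding, so the algorithm is non-adaptive.

**4.1 Complexity Analysis.** We now complete the proof of Theorem 4.1.

*Proof.* The direct queries in steps 3 and 4 number $O(m/\lambda^2)$. This is $o(\Phi)$, since $\Phi\ge m/\lambda$. Each application of Theorem 3.1 costs at most $1+o(1)$ times the price of the edges it removes.

Each recursive call has $m'\ge m/Z$ edges, so $\log m'=(1-o(1))\log m$. By induction, it also costs at most $1+o(1)$ times the price of its edges. The edge sets handled in the different steps are disjoint, so the total is at most $(1+o(1))\Phi$.

Step 2 is repeated at most $m$ times and the recursion has depth at most $r$. The running time is therefore polynomial. ■

## 5 Lower Bounds

The first bound is the argument of Erdős and Rényi [8], in the entropy form of Pippenger [17]. We use the fact that an integer-valued random variable of variance $v$ has entropy at most $\frac12\log\big(2\pi \mathrm e\,(v+\frac1{12})\big)$; see [7].

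**LEMMA 5.1.** *For every host and every integer $t\ge2$, a non-adaptive algorithm needs at least*

$$\frac{\sum_e\log\min\{q_e,t\}}{\log(t\sqrt m)+1}$$

*queries.*

*Proof.* Choose the weights independently, with $w(e)$ uniform in $\{0,\dots,\min\{q_e,t\}-1\}$. Each answer has variance at most $m(t^2-1)/12$, and hence entropy at most $\log(t\sqrt m)+1$. The answers determine $w$, whose entropy is the numerator. ■

**COROLLARY 5.1.** *Let $k$ be the minimum number of non-adaptive queries for a host with $m$ edges and bounded rank.*

1. *If the bounds are powers of one integer and $\max_eq_e/\min_eq_e=m^{o(1)}$, then $k=(1+o(1))\Phi$. In particular, if all bounds equal $q$, then, uniformly in $q$,*
$$k=(1+o(1))\frac{m\log q}{\log(q\sqrt m)}.$$
2. *For arbitrary bounds, $(1/2-o(1))\Phi\le k\le(1.3+o(1))\Phi$.*

*Proof.* For (1), use Theorem 4.1 and Lemma 5.1 with $t=\max_eq_e$.

For the lower bound in (2), take $t=\lceil\sqrt m\rceil$. Then $e$ contributes $(1/2-o(1))\min\{1,\log q_e/\log\sqrt m\}$, and this minimum is at least the term of $e$ in $\Phi$. For the upper bound, round each $q_e$ up to a power of two. This multiplies $\log q_e$ by at most $3/\log5<1.3$. ■

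Taking $H=K_n$ and $q=2$, an arbitrary graph on $n$ vertices requires $(1/2+o(1))n^2/\log n$ non-adaptive queries. Taking $H=K_{n,n}$, an $n\times n$ $(0,1)$-matrix $A$ requires $(1+o(1))n^2/\log n$ non-adaptive queries $x^TAy$ with $x,y\in\{0,1\}^n$.

Some restriction on the rank is necessary.

**THEOREM 5.1.** *For every fixed $0<\delta<1$ there are arbitrarily large hosts, with $m$ edges and rank $(\delta+o(1))\log m$, on which $(0,1)$-weights require at least*

$$\frac{2-o(1)}{1-\delta/3}\cdot\frac m{\log m}$$

*non-adaptive queries.*

*Proof.* Let $d\to\infty$ and take $t=\lceil2^{d(1-\delta)/\delta}\rceil$ disjoint blocks of $d$ vertices. The edges are all non-empty subsets of the blocks. Then $m=t(2^d-1)$ and $d=(\delta+o(1))\log m$. Choose the weights uniformly at random.

Reveal $Q(S)$ for every set $S$ that lies in one block and has more than $2d/3$ vertices. These are at most $t2^{0.92d}$ numbers of $d$ bits each, so their entropy is $o(m)$.

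Any answer is a sum of revealed numbers and of at most $t2^{2d/3}=m^{1-\delta/3+o(1)}$ distinct weights. The latter sum has entropy at most $\frac12(1-\delta/3+o(1))\log m$. The revealed numbers and these sums together determine $m$ independent uniform bits, and the bound follows. ■

## 6 Open Problems

The coin weighing constant holds for all hosts of bounded rank, and fails for some hosts of logarithmic rank. Does it hold whenever the rank is $o(\log m)$?

For arbitrary bounds, Corollary 5.1 determines the complexity only within a factor of $2.6+o(1)$. Is its leading term always independent of the shape of the host? A first case is the complete graph in which each $q_e$ is either $2$ or $3$.

## References

[1] N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, fourth edition, 2016.

[2] N. H. Bshouty. Optimal Algorithms for the Coin Weighing Problem with a Spring Scale. *COLT*, 2009.

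[3] N. H. Bshouty and H. Mazzawi. Optimal Query Complexity for Reconstructing Hypergraphs. *STACS*, 2010.

[4] D. G. Cantor and W. H. Mills. Determination of a Subset from Certain Combinatorial Properties. *Canad. J. Math.*, 18, 42–48, 1966.

[5] S. Choi. Polynomial Time Optimal Query Algorithms for Finding Graphs with Arbitrary Real Weights. *COLT*, 797–818, 2013.

[6] S. Choi and J. H. Kim. Optimal Query Complexity Bounds for Finding Graphs. *STOC*, 749–758, 2008.

[7] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 1991.

[8] P. Erdős and A. Rényi. On Two Problems of Information Theory. *Magyar Tud. Akad. Mat. Kutató Int. Közl.*, 8, 229–243, 1963.

[9] Y. E. Erginbas, J. S. Kang, E. Polito and K. Ramchandran. Adaptive Sparse Möbius Transforms for Learning Polynomials. arXiv:2602.06246, 2026.

[10] P. Gopalan, R. O'Donnell, R. A. Servedio, A. Shpilka and K. Wimmer. Testing Fourier Dimensionality and Sparsity. *SIAM J. Comput.*, 40(4), 1075–1100, 2011.

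[11] V. Grebinski and G. Kucherov. Optimal Reconstruction of Graphs Under the Additive Model. *Algorithmica*, 28(1), 104–124, 2000.

[12] Z. Jiang and N. Polyanskii. On the Metric Dimension of Cartesian Powers of a Graph. *J. Combin. Theory Ser. A*, 165, 1–14, 2019.

[13] B. Lindström. On a Combinatory Detection Problem I. *Magyar Tud. Akad. Mat. Kutató Int. Közl.*, 9, 195–207, 1964.

[14] B. Lindström. On Möbius Functions and a Problem in Combinatorial Number Theory. *Canad. Math. Bull.*, 14, 513–516, 1971.

[15] H. Mazzawi. Optimally Reconstructing Weighted Graphs Using Queries. *SODA*, 2010.

[16] C. Musco and I. Ramesh. Nearly Instance Optimal Sparse Matrix Approximation from Matrix-Vector Products. arXiv:2606.12179, 2026.

[17] N. Pippenger. An Information-Theoretic Method in Combinatorial Theory. *J. Combin. Theory Ser. A*, 23(1), 99–104, 1977.
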